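\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fp}{\mathfrak p}
\newcommand{\Kau}{\mathrm{Kau}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dv}{div}

\title{Variable Projection Algorithms: Lower Bounds on the Local Rate and Models That Square the Gauss--Newton Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

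\begin{document}
\maketitle

\begin{abstract}
This paper asks how fast the full-step Variable Projection (VP) algorithm can be on a real-analytic, full-rank, generically identifiable separable model. Unless the fitted vectors lie in a linear subspace of their own dimension, we prove that for all small $\varepsilon$ there are data with relative residual at most $\varepsilon$ that force a worst-case convergence factor of at least $\varepsilon^2/3$ for Kaufman's form and $2\varepsilon^2/(3+\varepsilon^2)$ for Golub \& Pereyra's form. If Kaufman's Jacobian has full rank for all nonzero linear parameters, the bounds improve to $\varepsilon^2$ and $2\varepsilon^2/(1+\varepsilon^2)$, and rank-one matrix approximation attains both. We then study the models whose factors are quadratic in the residual. On them, Kaufman's factor is exactly the square of the joint Gauss--Newton factor. Under a rank condition that holds whenever two data sets share an identifiable model, or when there are at most three linear or at most three nonlinear parameters, we characterize these models by Lie triple systems. For identifiable low-rank matrix decomposition we determine all weights and missing-data patterns with this property. One missing entry can destroy it.
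\end{abstract}

\section{Introduction}
Many models in system identification, signal processing and computer vision are linear in some of their parameters \cite{GP03}. Fitting such a model to observations $y\in\R^m$ is the separable nonlinear least squares problem
\begin{equation}\label{eq:joint}
\min_{a,c}\ \tfrac12\|y-\Phi(a)c\|^2,\qquad a\in\R^k,\quad c\in\R^n .
\end{equation}
A standard instance is low-rank matrix decomposition with weights or missing data,
\begin{equation}\label{eq:wlra}
\min_{U,V}\ \|W\odot(Y-UV)\|_F^2 .
\end{equation}

The joint algorithm applies the Gauss--Newton method to \eqref{eq:joint}. The Variable Projection (VP) algorithm eliminates $c$ and applies it to $R_2(a)=\frac12\|P^\perp y\|^2$, where $P=\Phi\Phi^\dagger$ and $P^\perp=I-P$. Write $G_i=P^\perp(\partial_i\Phi)\Phi^\dagger$. The exact Jacobian matrix of Golub \& Pereyra \cite{GP73} and its simplification by Kaufman \cite{Kau} have the columns
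\begin{equation}\label{eq:jac}
(J_\GP)_i=-G_iy-G_i^\top y,\qquad (J_\Kau)_i=-G_iy .
\end{equation}

Ruhe \& Wedin \cite{RW} compared these algorithms through their asymptotic rates, and Osborne \cite{Osb} studied the rates for large data sets. Chen et al.\ \cite{Chen} bounded the error of both VP forms, with a linear term governed by $\nabla^2R_2-J_\GP^\top J_\GP$. They remarked that this matrix is often negligible for weakly nonlinear models, naming low-rank decomposition as an example, so that convergence can be superlinear. They also argued that VP gains most over the joint algorithm when $n$ is large. Related upper bounds cover inexact and regularized variants \cite{EJ,CEJ}. Recent work treats basins of attraction \cite{MFP}, the landscape of $R_2$ on the Grassmannian \cite{Dus}, and the derivatives of the reduced form of \eqref{eq:wlra} \cite{Ter}.

These analyses start from a given model. To our knowledge, they leave open how small the linear term can be for \emph{any} nonlinear model, and which models make it small for all data. We address both questions for analytic, full-rank, generically identifiable models. Our contributions are the following.
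\begin{itemize}
\item Call a model \emph{flat} if all fitted vectors lie in one subspace of dimension $n+k$. For every other model and all small relative residuals $\varepsilon$, the worst-case factor of Kaufman's form is at least $\varepsilon^2/3$. If $J_\Kau$ has full rank for every $c\neq0$, it is at least $\varepsilon^2$, which is sharp. For these models the sharp bound is guaranteed for all $\varepsilon<1$ exactly when $n$ exceeds the Radon--Hurwitz number of $k$. Corresponding bounds hold for Golub \& Pereyra's form (Theorem~\ref{thm:lower}).
\item Models generated by a Lie triple system have VP factors that are $O(\|r\|^2)$ in the residual $r$. We prove the converse under either of two conditions, which cover $\min(n,k)\le3$ and identifiable models fitted to several data sets (Theorem~\ref{thm:sym}).
\item For problem \eqref{eq:wlra} we need neither condition. The factors are $O(\|r\|^2)$ exactly when a count read off from $W$ equals $k$, which means that the problem splits locally into fully observed, unweighted problems (Theorem~\ref{thm:wlra}).
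\end{itemize}
The results concern the full-step iterations. They do not restrict algorithms that correct the Hessian approximation, such as the VPLR algorithm of \cite{Chen}.

The proofs use the geometry of ruled submanifolds. For $k=1$, Theorem~\ref{thm:sym} corresponds to the classification of minimal ruled submanifolds as generalized helicoids \cite{BDJ}. Other geometric tools are credited where they appear.

Section~\ref{sec:2} derives the convergence factors. Section~\ref{sec:3} treats the models that square the joint factor, and Section~\ref{sec:4} proves the lower bounds. Section~\ref{sec:5} contains examples, including problem \eqref{eq:wlra}, and Section~\ref{sec:6} concludes.

\section{Convergence Factors of Variable Projection Algorithms}\label{sec:2}
Throughout, a \emph{model} is a real-analytic map $\Phi$ from a connected open set $\Omega\subset\R^k$ to the $m\times n$ matrices of rank $n$, such that $J_\Kau$ has rank $k$ for at least one pair $(a,y)$.

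We first fix the notation. Let $E=E(a)$ be the range of $\Phi(a)$, and let $\fp=\fp(a)$ be the space of skew-symmetric matrices that map $E$ into $E^\perp$ and $E^\perp$ into $E$. With $P_i=\partial_iP$, $P_{ij}=\partial_i\partial_jP$ and $[A,B]=AB-BA$, put
\[
X_i=[P_i,P]\in\fp,\qquad X_{ij}=[P_{ij},P]\in\fp,\qquad \cT=\operatorname{span}\{X_1,\dots,X_k\}.
\]
Since $P_i=G_i+G_i^\top$ \cite{GP73}, we have $X_i=G_i-G_i^\top$. For $x=Py$ and $r=P^\perp y$, the columns in \eqref{eq:jac} are $-X_ix-X_i^\top r$ and $-X_ix$.

A vector $x\in E$ is \emph{regular} if $X_1x,\dots,X_kx$ are independent. By analyticity, $\Phi(a)c$ is regular for almost all $(a,c)$. The model is \emph{fully identifiable} if every nonzero $x\in E(a)$ is regular for every $a$.

A \emph{triple} $(a,x,r)$ consists of a regular $x\in E(a)$ and a vector $r\perp E\oplus\cT x$; we call such an $r$ \emph{normal}. Equivalently, $a$ is a stationary point of $R_2$ for $y=x+r$, and $J_\Kau$ has full rank there. For a triple, define the $k\times k$ matrices
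\[
H_{ij}=\ip{X_ix}{X_jx},\qquad \Delta_{ij}=\ip{X_i^\top r}{X_j^\top r},\qquad S_{ij}=\ip{r}{X_{ij}x},
\]
and the linear map
\[
\beta:\cT x\to E\cap x^\perp,\qquad \beta(Xx)=X^\top r\quad(X\in\cT).
\]
The eigenvalues of $\beta^\top\beta$ are those of $H^{-1}\Delta$.

The \emph{convergence factors} $\rho_\Kau$, $\rho_\GP$ and $\rho_\J$ are the spectral radii of the derivatives of the three iteration maps at the stationary point. A factor below one implies local convergence, and it equals the supremum of $\limsup_i\|e_i\|^{1/i}$ over convergent runs with errors $e_i$ \cite[10.1.3--10.1.4]{OR}.

\subsection{The two forms of the VP algorithm}
The first lemma is essentially the calculation of Ruhe \& Wedin \cite{RW}, in our notation.

\begin{lemma}\label{lem:rates}
At a triple, $\nabla^2R_2=H-S-\Delta$. Let $\tilde S=H^{-1/2}SH^{-1/2}$ and $B=(X_1^\top r,\dots,X_k^\top r)H^{-1/2}$, so that $\|B\|=\|\beta\|$. Then $\rho_\Kau$, $\rho_\GP$ and $\rho_\J$ are the spectral radii of
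\begin{equation}\label{eq:rates}
\tilde S+B^\top B,\qquad (I+B^\top B)^{-1}(\tilde S+2B^\top B),\qquad
\begin{pmatrix}\tilde S&B^\top\\ B&0\end{pmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
Differentiating $P^2=P$ twice gives
\[
PP_{ij}P=-(G_i^\top G_j+G_j^\top G_i),\qquad P^\perp P_{ij}P^\perp=G_iG_j^\top+G_jG_i^\top .
\]
Also $\ip{r}{P_{ij}x}=S_{ij}$. Hence $\partial_i\partial_jR_2=-\frac12y^\top P_{ij}y=(H-S-\Delta)_{ij}$. Both Jacobian matrices satisfy $J^\top P^\perp y=\nabla R_2$, and their Gram matrices are $H$ and $H+\Delta$. The derivative of the VP map at a stationary point is $I-(J^\top J)^{-1}\nabla^2R_2$. This gives the first two matrices up to similarity.

For $\mu(a,c)=\Phi(a)c$, the derivative of the joint map is $(D\mu^\top D\mu)^{-1}\ip{r}{D^2\mu}$. As $r$ is orthogonal to the range of $D\mu$, its spectrum does not depend on the parametrization. The parametrization $(a',v)\mapsto P(a')(x+v)$, with $v\in E(a)$, gives the third matrix.
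\end{proof}

We write $S\equiv0$ if $S$ vanishes at every triple. A model is \emph{ordinary} if $S\not\equiv0$, and \emph{squaring} if $S\equiv0$ and it is not flat.

\begin{theorem}\label{thm:three}
Every model is of exactly one of the following kinds.
\begin{enumerate}
\item It is flat, and all three factors vanish at every triple.
\item It is squaring. Then $\rho_\J=\|\beta\|$ is positive at almost every triple, and at every triple
\[
\rho_\Kau=\rho_\J^2,\qquad \rho_\GP=\frac{2\rho_\J^2}{1+\rho_\J^2}.
\]
\item It is ordinary. Then $\|\tilde S\|>0$ at almost every triple $(a,x,r)$, and both VP factors at $(a,x,tr)$ equal $\|\tilde S\|\,|t|+O(t^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parametrize the triples by taking $x=\Phi(a)c$ and letting $r$ be $\det H$ times the normal component of a vector $z\in\R^m$. Then $S$ and $\Delta$ extend analytically to the connected set $\Omega\times\R^n\times\R^m$. Each therefore vanishes identically or only on a null set.

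If the model is flat with subspace $L$, then $E\oplus\cT x=L$. Thus $r^\top P(a')=0$ for all $a'$, and $S=\Delta=0$. Conversely, if $S$ and $\Delta$ vanish identically, then $D^2\mu$ has no normal component at regular points. The range of $D\mu$ is then locally a constant subspace $L$ of dimension $n+k$. It contains $E(a)$ for an open set of $a$, hence for all $a$, so the model is flat. The formulas follow from \eqref{eq:rates}, because $\tilde S$ and $B$ are linear in $r$.
\end{proof}

\begin{remark}
Only flat models give superlinear convergence for all data. On a squaring model, Kaufman's form is strictly faster than the exact Jacobian whenever $0<\rho_\J<1$.
\end{remark}

\subsection{Comparison with the joint algorithm}
Squaring is the most that elimination can achieve for both signs of a residual, however large $n$ is.

\begin{lemma}\label{lem:compare}
Suppose $\rho_\J=\lambda<1$ at $(a,x,r)$. For both data vectors $x\pm r$, the point $a$ is a nondegenerate local minimizer and both VP factors are below one. For at least one of them,
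\[
\rho_\Kau\ge\lambda^2\qquad\text{and}\qquad\rho_\GP\ge\frac{2\lambda^2}{1+\lambda^2}.
\]
\end{lemma}
\begin{proof}
Taking Schur complements gives $I\pm\tilde S-B^\top B\succ0$, and the first claim follows from Lemma~\ref{lem:rates}. Let $\lambda>0$, and choose the sign of $r$ so that $\lambda$ is an eigenvalue of the third matrix in \eqref{eq:rates}. It has an eigenvector $(\xi,B\xi/\lambda)$ with $\|\xi\|=1$. Put $s=\xi^\top\tilde S\xi$ and $d=\|B\xi\|^2\le\lambda^2$. Then $s=\lambda-d/\lambda$, and the Rayleigh quotients of the two VP forms at $\xi$ are
\[
s+d=1-(1-\lambda)(1+d/\lambda),\qquad \frac{s+2d}{1+d}=1-(1-\lambda)\frac{1+d/\lambda}{1+d}.
\]
Both right-hand sides decrease with $d$. Their values at $d=\lambda^2$ are the stated bounds.
\end{proof}

\section{Separable Models That Square the Joint Factor}\label{sec:3}
A subspace $\cL\subset\fp(a_0)$ is a \emph{Lie triple system} if $[[\cL,\cL],\cL]\subset\cL$. These subspaces correspond to the totally geodesic submanifolds of the Grassmannian through $E(a_0)$ \cite[Ch.~IV, \S7]{Hel}. We call a model \emph{symmetric} if there are a point $a_0$, a Lie triple system $\cL\subset\fp(a_0)$, and a smooth map $Y$ into $\cL$ with $Y(a_0)=0$, such that
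\begin{equation}\label{eq:sym}
E(a)=e^{Y(a)}E(a_0)\ \text{ for $a$ near $a_0$},\qquad \dim\cL x\le k\ \text{ for all }x\in E(a_0).
\end{equation}
The second requirement is automatic if $\dim\cL=k$. Otherwise it says that the extra parameters in $\cL$ do not raise the dimension of the set of fitted vectors.

To deduce symmetry from $S\equiv0$ we use one of two conditions.
\begin{itemize}
\item[(C1)] For some $a$ and $x,x'\in E(a)$, the $2k$ vectors $X_ix$, $X_ix'$ are independent.
\item[(C2)] At every triple, $H^{-1}\Delta$ has at most three distinct eigenvalues.
\end{itemize}
Condition (C1) holds if $\Phi=I_s\otimes\Phi_0$ for a model $\Phi_0$ and $s\ge2$: place one regular vector in two different blocks. Condition (C2) holds if $\min(n,k)\le3$, because $\rank\Delta\le n-1$.

At a point $a$ that has regular vectors, define
\[
\cR=\{Y\in\fp:\ Yx\in\cT x\text{ for all regular }x\}\supset\cT .
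\]
This is a variant of the reflexive closure of an operator space \cite{Lar}. An element $Y\in\fp$ lies in $\cR$ exactly when $\ip r{Yx}=0$ for all triples at $a$. So $S\equiv0$ means that every $X_{ij}$ lies in $\cR$. Let $\fh$ be the Lie algebra of skew-symmetric $A$ with $[A,P]=0$ and $[A,\cR]\subset\cR$.

At a given triple, each $Y\in\cR$ splits uniquely as $Y=Z+K_Y$ with $Z\in\cT$ and $K_Yx=0$. We also define the symmetric form
\[
q_Y(h,h')=\ip{Y\beta h}{h'}+\ip{Y\beta h'}{h},\qquad h,h'\in\cT x .
\]

\begin{lemma}\label{lem:alg}
At a triple, the following hold for $Y,Y_1,Y_2,Y_3\in\cR$.
\begin{enumerate}
\item[(i)] $Y^\top r=\beta(Yx)$. In particular, $\beta$ is determined by $\cR$, $x$ and $r$.
\item[(ii)] $q_{K_Y}(h,h')=0$ if $h$ and $h'$ lie in the same eigenspace of $\beta^\top\beta$.
\item[(iii)] $\ip{r}{[[Y_1,Y_2],Y_3]x}=q_{Y_1}(Y_2x,Y_3x)-q_{Y_2}(Y_1x,Y_3x)$.
\end{enumerate}
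\end{lemma}
\begin{proof}
Let $K=K_Y$ and $v\in E$. For small $t$ we have $K(x+tv)=Z(t)(x+tv)$, where $Z(t)\in\cT$ is smooth and $Z(0)=0$. The terms of order $t$ and $t^2$ give
\[
Kv=Z'(0)x,\qquad Z'(0)v=-\tfrac12Z''(0)x .
\]
The first equation shows $KE\subset\cT x$. Hence $K^\top r=0$, which proves (i). The second shows $\ip{\beta Kv}{v}=\ip r{Z'(0)v}=0$.

Suppose $\beta^\top\beta h=\lambda h$, and take $v=\beta h$. We obtain $\lambda\ip{K\beta h}{h}=0$. If $\lambda=0$ then $\beta h=0$, so $q_K(h,h)=0$ in either case. Polarization gives (ii).

By (i) and skew-symmetry, $\ip r{Y_iY_jY_lx}=-\ip{Y_j\beta(Y_ix)}{Y_lx}$. Expanding the double commutator gives (iii).
\end{proof}

Along a curve $a(t)$, let $g'=(\sum_ia_i'X_i)g$ with $g(0)=I$. We call the orthogonal matrix $g(t)$ the \emph{transport}. For a matrix field $Y$, put $\nabla_iY=\partial_iY-[X_i,Y]$. Then $(g^\top Yg)'=\sum_ia_i'\,g^\top(\nabla_iY)g$. From $[X_i,P]=P_i$ and $X_iX_j=-P_iP_j$ we obtain
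\begin{equation}\label{eq:conn}
\nabla_iP=0,\qquad \nabla_iX_j=X_{ij},\qquad (\nabla_i\nabla_j-\nabla_j\nabla_i)Y=-[[X_i,X_j],Y].
\end{equation}
In particular, $E(a(t))=g(t)E(a(0))$. A family of matrix spaces is \emph{parallel} if conjugation by the transport carries it along every curve. For a smooth vector bundle, this is equivalent to invariance of its sections under all $\nabla_i$. By \eqref{eq:conn}, a parallel family is invariant under commutation with $[\cT,\cT]$.

\begin{lemma}\label{lem:par}
If $S\equiv0$, every nonempty open subset of $\Omega$ contains a ball $\cB$ on which regular vectors exist, $\cR$ and $\fh$ are parallel, and $[\cT,\cT]\subset\fh$.
\end{lemma}
\begin{proof}
Among the points of the subset that have regular vectors, choose one where $\dim\cR$ is least. There $\cR$ is the common kernel in $\fp$ of finitely many independent functionals $Y\mapsto\ip r{Yx}$. These triples extend smoothly to nearby $a$. By minimality, their functionals define $\cR$ on a ball $\cB$, where $\cR$ is therefore a smooth bundle.

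Let $Y$ be a section of $\cR$ and let $x$ be regular at $a\in\cB$. Along the $i$th coordinate line through $a$, write $Ygx=\sum_jz_j(t)X_jgx$ for small $t$. Multiplying by $g^\top$ and differentiating at $t=0$ gives
\[
(\nabla_iY)x=\sum_jz_j'X_jx+\sum_jz_jX_{ij}x\in\cT x .
\]
So $\cR$ is parallel, and hence so is $\fh$. The last claim follows from \eqref{eq:conn}.
\end{proof}

On such a ball, our candidate for the Lie triple system is
\begin{equation}\label{eq:L}
\cL=\{Y\in\cR:\ [Y,\cT]\subset\fh\}\supset\cT .
\end{equation}

\begin{lemma}\label{lem:key}
At each point of $\cB$ the following hold.
\begin{enumerate}
\item[(i)] An element $Y\in\cR$ lies in $\cL$ if and only if $q_{K_Y}=0$ for every triple. Moreover, $[\cL,\cL]\subset\fh$.
\item[(ii)] Assume {\rm(C2)} or $\cR=\cT$. Let $\Psi:\cT\times\cT\to\cR$ be bilinear, and suppose that for all $Z_0,Z_1,Z_2\in\cT$,
\begin{equation}\label{eq:psi}
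\Psi(Z_0,Z_1)-\Psi(Z_1,Z_0)\in\cL,\qquad [\Psi(Z_0,Z_1),Z_2]+[Z_1,\Psi(Z_0,Z_2)]\in\fh .
\end{equation}
Then $\Psi$ takes its values in $\cL$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both sides of Lemma~\ref{lem:alg}(iii) vanish when $Y_1,Y_2\in\cT$. Subtracting this case gives, for all $Y_i\in\cR$,
\begin{equation}\label{eq:star}
\ip{r}{[[Y_1,Y_2],Y_3]x}=q_{K_{Y_1}}(Y_2x,Y_3x)-q_{K_{Y_2}}(Y_1x,Y_3x).
\end{equation}
Now $[Y_1,Y_2]\in\fh$ exactly when the left side vanishes for all triples and all $Y_3$. Taking first $Y_2\in\cT$ and then $Y_1,Y_2\in\cL$ proves (i).

Part (ii) is trivial if $\cR=\cT$, so assume (C2). Fix a triple and put
\[
F(Z_0,Z_1,Z_2,Z_3)=\ip r{[[\Psi(Z_0,Z_1),Z_2],Z_3]x}=q_{K_{\Psi(Z_0,Z_1)}}(Z_2x,Z_3x).
\]
This form on $\cT$ is symmetric in $(Z_2,Z_3)$. By \eqref{eq:psi} it is also symmetric in $(Z_0,Z_1)$ and in $(Z_1,Z_2)$. It is therefore totally symmetric. Choose the four vectors $Z_ix$ from an eigenbasis of $\beta^\top\beta$. By (C2), two of them lie in the same eigenspace. Moving these two to the last positions and using Lemma~\ref{lem:alg}(ii) gives the value zero. Hence $F=0$, and (i) completes the proof.
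\end{proof}

\begin{theorem}\label{thm:sym}
Every symmetric model is flat or squaring. Conversely, a flat or squaring model that satisfies {\rm(C1)} or {\rm(C2)} is symmetric. Under {\rm(C1)} one can take $\dim\cL=k$, and $a\mapsto Y(a)$ is then a local change of parameters.
\end{theorem}
\begin{proof}
If $\cL\subset\fp(a_0)$ is a Lie triple system, then $\cL\oplus[\cL,\cL]$ is a Lie algebra. Let $\mathcal G$ be its connected matrix group. Elements near the identity of $\mathcal G$ factor smoothly as $e^Ye^A$ with $Y\in\cL$ and $A\in[\cL,\cL]$, and $e^A$ commutes with $P_0=P(a_0)$.

\emph{Step 1: symmetric models have $S\equiv0$.} Fix $a_1$ near $a_0$ and put $g=e^{Y(a_1)}$. Factoring $g^\top e^{Y(a)}$ yields a smooth $\tilde Y(a)\in\cL$ with $\tilde Y(a_1)=0$ and
\[
g^\top P(a)g=e^{\tilde Y}P_0e^{-\tilde Y}=P_0+[\tilde Y,P_0]+\tfrac12[\tilde Y,[\tilde Y,P_0]]+O(\|\tilde Y\|^3).
\]
The quadratic term commutes with $P_0$, and $[[\tilde Y,P_0],P_0]=\tilde Y$. So at $a_1$ the matrices $g^\top X_ig=\partial_i\tilde Y$ and $g^\top X_{ij}g=\partial_i\partial_j\tilde Y$ lie in $\cL$. For regular $x$, the dimension bound in \eqref{eq:sym} forces $g\cL g^\top x=\cT x$, and so $X_{ij}x\in\cT x$. Thus $S$ vanishes near $a_0$, and by analyticity everywhere.

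\emph{Step 2: choice of the ball.} Now let $S\equiv0$. Under (C2), take any ball $\cB$ from Lemma~\ref{lem:par}. Under (C1), take it inside the open set where the independence holds. There $\cR=\cT$, by the usual separating-vector argument (cf.\ \cite{Ding}). Indeed, $x$, $x'$ and $x+x'$ are regular, so $Y\in\cR$ agrees on them with elements $Z,Z',Z''$ of $\cT$. Independence gives $Z=Z''=Z'$. Since $x'$ may vary in an open set, $Y=Z$. In both cases, define $\cL$ by \eqref{eq:L}.

\emph{Step 3: $\cL$ is parallel.} Since $\fh$ is parallel and contains $[X_j,X_l]$, it contains
\[
\nabla_i[X_j,X_l]=[X_{ij},X_l]+[X_j,X_{il}].
\]
Lemma~\ref{lem:key}(ii), applied to $\Psi(X_i,X_j)=X_{ij}$, gives $X_{ij}\in\cL$.

Take a curve in $\cB$ and pull everything back by the transport. Then $E$, $\cR$ and $\fh$ are constant, and $\cT(t)$ has a basis $X_j(t)$ with $X_j'(t)\in\cL(t)$. For a regular $x$, let $\cK_x$ consist of those $K\in\cR$ with $Kx=0$ and $q_K=0$ for all normal $r$. By Lemma~\ref{lem:alg}(i), this space does not depend on $t$. By Lemma~\ref{lem:key}(i),
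\[
\cL(t)=\bigcap_{x\text{ regular at }t}\bigl(\cT(t)\oplus\cK_x\bigr).
\]
While $x$ stays regular, the space $\cT(t)\oplus\cK_x$ contains the derivatives of a smooth basis of itself, so it is constant. At a time $t_0$, finitely many $x$ suffice in the intersection, and they remain regular nearby. Hence $\cT(t)\subset\cL(t)\subset\cL(t_0)$ for $t$ near $t_0$. Since $[\cL(t_0),\cL(t_0)]\subset\fh$, definition \eqref{eq:L} then gives $\cL(t_0)\subset\cL(t)$. So $\cL$ is parallel, and consequently $[[\cT,\cT],\cL]\subset\cL$.

\emph{Step 4: $\cL$ is a Lie triple system.} For $Y\in\cL$, put $\Psi(Z_0,Z_1)=[[Y,Z_0],Z_1]\in\cR$. By the Jacobi identity, the two expressions in \eqref{eq:psi} are $[Y,[Z_0,Z_1]]\in\cL$ and $[[Y,Z_0],[Z_1,Z_2]]\in\fh$. Lemma~\ref{lem:key}(ii) therefore shows that $[\cL,\cT]$ is contained in
\[
\fh'=\{A\in\fh:\ [A,\cT]\subset\cL\}.
\]
For $A\in\fh'$, $Y\in\cL$ and $Z\in\cT$ we have $[[A,Y],Z]=[A,[Y,Z]]-[Y,[A,Z]]\in\fh$. Thus $[\fh',\cL]\subset\cL$. It follows that, for $Y_1,Y_2\in\cL$,
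\[
[[Y_1,Y_2],Z]=[[Y_1,Z],Y_2]+[Y_1,[Y_2,Z]]\in\cL .
\]
So $[\cL,\cL]\subset\fh'$, and $[[\cL,\cL],\cL]\subset\cL$.

\emph{Step 5: the representation.} Let $a_0$ be the center of $\cB$. Along the segment from $a_0$ to $a$, Step 3 gives $g^\top g'\in\cL(a_0)$. So the transport lies in $\mathcal G$ and depends smoothly on $a$. Factoring it gives $E(a)=e^{Y(a)}E(a_0)$ near $a_0$. As $\cL\subset\cR$, we have $\dim\cL x\le k$ for regular $x$, and by density for all $x$. Under (C1), $\cL=\cT$, and $\partial_iY(a_0)=X_i$ by the calculation in Step 1.
\end{proof}

\section{Lower Bounds on the Convergence Factors}\label{sec:4}
For $0<\varepsilon<1$, let $\bar\rho_\Kau(\varepsilon)$ and $\bar\rho_\GP(\varepsilon)$ be the suprema of the two VP factors over all triples with $\|r\|\le\varepsilon\|x\|$ and $\rho_\J<1$. By Lemma~\ref{lem:compare}, only nondegenerate minimizers that attract all three algorithms are counted. Let
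\[
b(a)=\sup\{\|\beta\|:\ (a,x,r)\text{ is a triple},\ \|x\|=1,\ \|r\|\le1\}.
\]
The next three lemmas bound $b(a)$ from below.

The first uses Simons' identity \cite{Sim,CCK}. Consider a minimal submanifold $M$ of dimension $N$ in a unit sphere, with shape operators $A_i$ in an orthonormal normal frame, and put $f=\sum_i\|A_i\|_F^2$. The identity implies
\begin{equation}\label{eq:simons}
\tfrac12\dv_M\grad f\ \ge\ Nf-\sum_{i,j}\|[A_i,A_j]\|_F^2-\sum_{i,j}(\tr A_iA_j)^2 .
\end{equation}
The constant $1/3$ below also occurs in Gauchman's pinching theorem for compact minimal submanifolds \cite{Gau}. Our submanifold is neither compact nor complete, so we integrate over a single space $E(a)$ instead.

\begin{lemma}\label{lem:third}
A squaring model has $b(a)\ge1/\sqrt3$ for some $a$.
\end{lemma}
\begin{proof}
Take a ball $\cB$ from Lemma~\ref{lem:par}. By Theorem~\ref{thm:three}, some $a\in\cB$ has $b=b(a)>0$; in particular $n\ge2$. Suppose $3b^2<1$.

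The regular unit vectors of the spaces $E(a')$, $a'\in\cB$, form an immersed submanifold $M$ of the unit sphere, of dimension $N=n+k-1$. Its tangent space is $\cT x\oplus(E\cap x^\perp)$. By the proof of Lemma~\ref{lem:rates}, its shape operator in the direction $r$ is $\left(\begin{smallmatrix}0&\beta^\top\\ \beta&0\end{smallmatrix}\right)$. So $M$ is minimal.

At points of $E(a)$, the second fundamental form has norm at most $b$ on each pair of unit vectors. The matrix $\sum_jA_j^2$ is thus block diagonal, with blocks bounded by $(n-1)b^2$ and $kb^2$. The two blocks of $A_i^2$ have equal trace, so
\[
\sum_{i,j}\|[A_i,A_j]\|_F^2\le4\sum_{i,j}\tr(A_i^2A_j^2)\le2Nb^2f .
\]
In a frame that diagonalizes $(\tr A_iA_j)$, the last sum in \eqref{eq:simons} is $\sum_i\|A_i\|_F^4\le Nb^2f$. Hence $\dv_M\grad f\ge\lambda f$ on $E(a)$, with $\lambda=2N(1-3b^2)>0$.

We now express this inequality inside $E(a)$. Since $\cR$ is parallel and determines $\beta$, the function $f$ is constant along each curve $g(t)x$. Every vector $Zx$ with $Z\in\cT$ is the initial velocity of such a curve, and the component of its acceleration in $E$ is $Z^2x$. Therefore $\grad f\in E$ and $\operatorname{Hess}f(Zx,Zx)=-\ip{\grad f}{Z^2x}$. Put $w(x)=\|X_1x\wedge\dots\wedge X_kx\|$. If the vectors $Z_ix$ form an orthonormal basis of $\cT x$, then $\partial_v\log w=-\sum_i\ip v{Z_i^2x}$ for $v\in E$. The unit sphere of $E(a)$ is totally geodesic. On its regular part $\{w>0\}$, and with its own differential operators, we conclude that
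\[
w^{-1}\dv(w\grad f)=\dv_M\grad f\ge\lambda f .
\]

Let $\chi$ be Lipschitz with compact support in $\{w>0\}$. Multiplying by $\chi^2fw$ and integrating by parts gives
\[
\lambda\int\chi^2f^2w\le\int f^2\|\grad\chi\|^2w .
\]
Take $\chi=\log(w/\delta^2)/\log(1/\delta)$, truncated to $[0,1]$. The function $f$ is bounded and $w$ is Lipschitz. Since $w^2$ is a polynomial, Crofton's formula bounds the areas of the level sets $\{w=s\}$ uniformly for small $s$. By the coarea formula, the right side is at most $C(\log\delta)^{-2}\int_{\delta^2}^{\delta}ds/s$, which tends to zero with $\delta$. So $f=0$ on $E(a)$, contrary to $b>0$.
\end{proof}

For the other two lemmas, fix $a$ and let $x(t)$ be a curve of regular vectors in $E$. Let $\Pi(t)$ be the orthogonal projector of $E^\perp$ onto $\cT x(t)$. Differentiating $\Pi Xx=Xx$ shows that $\Pi'r=\beta^\top x'$ for normal $r$. The equation
\begin{equation}\label{eq:move}
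z'=[\Pi',\Pi]z
\end{equation}
moves both $\cT x(t)$ and the normal space isometrically. For normal vectors it reads $r'=-\beta^\top x'$. If $\|x\|=\|x'\|=1$, its unit solutions have speed at most $\|\Pi'\|\le b(a)$.

The next proof examines a point of maximal curvature, in the spirit of Ros \cite{Ros}.

\begin{lemma}\label{lem:one}
A fully identifiable squaring model has $b(a)\ge1$ for some $a$.
\end{lemma}
\begin{proof}
Choose $a\in\cB$ with $b=b(a)>0$, as before. By compactness there are unit vectors $x,r$ and $X\in\cT$ such that $h=Xx$ is a unit vector and $\|X^\top r\|=b$. Put $v=X^\top r/b$. Then $v\perp x$, $\beta h=bv$ and $\beta^\top v=bh$. The normal component of $Xv$ has norm at most $b$, and its inner product with $r$ is $b$. Hence
\[
Xv=u+br,\qquad u=Zx\ \text{ for some }Z\in\cT .
\]

Move $x$ on the unit sphere with velocity $\beta u$, and move $r$ by \eqref{eq:move}. The function $\|X^\top r\|^2-b^2\|Xx\|^2$ is maximal at the initial point. Its vanishing derivative gives $b\ip{X\beta u}{h}=-\|\beta u\|^2$. Since $[Z,X]\in\fh$, Lemma~\ref{lem:alg}(iii) gives $q_Z(h,h)=q_X(u,h)$, that is,
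\begin{equation}\label{eq:sign}
2b\ip{Zv}{h}=\ip{X\beta u}{h}+b\|u\|^2=b\|u\|^2-\|\beta u\|^2/b\ge0 .
\end{equation}

Now take $x(t)=x\cos t+v\sin t$, and again move $r$ by \eqref{eq:move}. Then $r'(0)=-bh$, so $\|r'\|$ is maximal at $t=0$. Differentiate $\ip{r(t)}{Zx(t)}=0$ twice and $\ip{r(t)}{Xx(t)}=0$ three times. At $t=0$ this gives
\[
\ip{r''}{u}=2b\ip{Zv}{h}\ge0,\qquad \ip{r'''}{h}=-3\ip{r''}{Xv}-2b .
\]
Also $\ip{r''}{r}=-b^2$. Thus $\|r''\|^2\ge b^4$ and $\ip{r''}{Xv}\ge-b^3$, and so
\[
0\ge\tfrac12(\|r'\|^2)''=\|r''\|^2+3b\ip{r''}{Xv}+2b^2\ge2b^2(1-b^2).\qedhere
\]
\end{proof}

Write $k=2^{4i+j}\ell$ with $\ell$ odd and $0\le j\le3$. The Radon--Hurwitz number $\nu(k)=8i+2^j$ is the largest dimension of a space of real $k\times k$ matrices whose nonzero members are all invertible \cite{ALP}. It equals $1$ for odd $k$ and never exceeds $2\log_2k+2$. Ferus \cite{Fer} introduced this obstruction for totally geodesic foliations, and Rovenskii \cite{Rov} developed it for ruled submanifolds. Case (ii) of the next lemma is a bound of their type, and we claim no novelty for its geometric content.

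\begin{lemma}\label{lem:rh}
A model has $b(a)\ge1$ for some $a$ in each of these cases:
\begin{enumerate}
\item[(i)] at some point, a linear combination of the matrices $P^\perp\partial_i\Phi$ has rank greater than $k$;
\item[(ii)] the model is fully identifiable and $n>\nu(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition (i) is open, so in either case we may work at a point $a$ with a regular unit vector $x_0$. Suppose $b(a)<1$. On a great circle of $E$ through $x_0$, the entries of $\Pi(t)$ are bounded ratios of trigonometric polynomials. They therefore extend analytically across the finitely many nonregular points, and the relations $\Pi Xx=Xx$ and $\|\Pi'\|\le b(a)$ persist.

Up to sign, every unit $x\in E$ lies within distance $\pi/2$ of $x_0$. If $X\in\cT$ and $Xx\ne0$, then \eqref{eq:move} joins $Xx/\|Xx\|$ to a unit vector of $\cT x_0$ by a spherical path shorter than $\pi/2$. Hence
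\[
Xx\neq0\quad\Longrightarrow\quad\Pi(0)Xx\ne0 .
\]
This gives $\dim XE\le k$ for every $X\in\cT$, contrary to (i). In case (ii), the maps $X\mapsto\Pi(0)Xx$ from $\cT$ to $\cT x_0$ depend linearly on $x$ and are invertible for $x\neq0$. So $n\le\nu(k)$, again a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider a model that is not flat.
\begin{enumerate}
\item[(a)] For all sufficiently small $\varepsilon$,
\[
\bar\rho_\Kau(\varepsilon)\ge\frac{\varepsilon^2}{3},\qquad \bar\rho_\GP(\varepsilon)\ge\frac{2\varepsilon^2}{3+\varepsilon^2}.
\]
\item[(b)] If the model is fully identifiable, then for all sufficiently small $\varepsilon$,
\begin{equation}\label{eq:sharp}
\bar\rho_\Kau(\varepsilon)\ge\varepsilon^2,\qquad \bar\rho_\GP(\varepsilon)\ge\frac{2\varepsilon^2}{1+\varepsilon^2}.
\end{equation}
\item[(c)] In either case of Lemma~\ref{lem:rh}, \eqref{eq:sharp} holds for every $\varepsilon\in(0,1)$.
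\end{enumerate}
For all $n\ge2$ and $k\ge1$, some fully identifiable model has equality in \eqref{eq:sharp} for every $\varepsilon\in(0,1)$. If $n\le\nu(k)$, then for each fixed $\varepsilon$ some fully identifiable model that is not flat violates both inequalities in \eqref{eq:sharp}.
\end{theorem}
\begin{proof}
For an ordinary model, Theorem~\ref{thm:three} gives lower bounds proportional to $\varepsilon$, so \eqref{eq:sharp} holds for small $\varepsilon$.

Next suppose $b(a)\ge\theta$ with $0<\theta\le1$, and let $0<\theta'<\theta$. The factor $\rho_\J$ is at least $\|\beta\|$ and is homogeneous in $r$. So some triple has $\|r\|\le\varepsilon\|x\|$ and $\rho_\J=\theta'\varepsilon$. Applying Lemma~\ref{lem:compare} and letting $\theta'\to\theta$ gives \eqref{eq:sharp} with $\theta\varepsilon$ in place of $\varepsilon$ on the right-hand sides. Lemmas~\ref{lem:third}--\ref{lem:rh} now prove (a)--(c).

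For equality, take the rank-one $(k+1)\times n$ matrices $\binom1a c^\top$. Let $u$ be the unit vector along $\binom1a$. Then $\cT$ consists of the left multiplications by $\xi u^\top-u\xi^\top$ with $\xi\perp u$. This is a Lie triple system that generates the model, so $S\equiv0$. The model is not flat, since its fitted vectors span a space of dimension $n(k+1)>n+k$. We have $\|Xx\|=\|\xi\|\|x\|_F$ and $\|X^\top r\|=\|r^\top\xi\|$. So the model is fully identifiable, and $\rho_\J=\|r\|_2/\|x\|_F\le\varepsilon$. Equality holds for a residual of rank one and relative size $\varepsilon$. Theorem~\ref{thm:three} gives equality in \eqref{eq:sharp}.

Finally, let $n\le\nu(k)$. Choose $k\times k$ matrices $M_1,\dots,M_n$ such that $\sum_jc_jM_j$ is invertible for all $c\ne0$, and put
\[
\Phi_\eta(a)c=\Bigl(c,\ \sum_jc_jM_ja,\ \eta\,a_1^2c_1\Bigr),\qquad\|a\|<1 .
\]
These models are fully identifiable, and they are flat only for $\eta=0$. On the compact set $\|a\|\le1$, $|\eta|\le1$, $\|x\|=\|r\|=1$, the factor $\rho_\J$ is continuous, and it vanishes at $\eta=0$. By \eqref{eq:rates}, both VP factors are at most $\rho_\J+2\rho_\J^2$. So $\bar\rho_\Kau(\varepsilon)$ and $\bar\rho_\GP(\varepsilon)$ tend to zero with $\eta$.
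\end{proof}

\begin{remark}
In the extremal model, $\varepsilon^2$ is the classical factor $(\sigma_2/\sigma_1)^2$ of the power method. For small residuals, no fully identifiable model that is not flat has a better worst case.
\end{remark}

\section{Examples}\label{sec:5}
\subsection{Low-rank matrix decomposition with weights or missing data}
Consider \eqref{eq:wlra} with nonnegative weights $W\in\R^{p\times q}$, factors $U\in\R^{p\times d}$ and $V\in\R^{d\times q}$, and $1\le d<p$. A zero weight marks a missing entry. We assume that each column has more than $d$ observed entries, since the other columns are fitted exactly for generic $U$.

The top $d\times d$ block of $U$ is fixed to be the identity, so that $k=d(p-d)$ and $n=dq$. For $\Omega$ we take a connected component of the set on which all $d\times d$ minors of $U$ are nonzero. As always, $J_\Kau$ is assumed to have rank $k$ somewhere.

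Group the columns of $W$ into classes of proportional columns. Let class $\alpha$ have $q_\alpha$ columns, observed on a set $I_\alpha$ of $p_\alpha$ rows, and put
\[
\kappa(W)=\sum_\alpha\min(q_\alpha,d)\,(p_\alpha-d).
\]

\begin{theorem}\label{thm:wlra}
Under these assumptions, $\kappa(W)\ge k$. The model is ordinary if and only if $\kappa(W)>k$. If $\kappa(W)=k$, it is flat when all $q_\alpha\le d$, and squaring otherwise.
\end{theorem}
\begin{proof}
Rescaling a column of $W$ does not change $E(a)$. So we may assume that all columns of class $\alpha$ share one diagonal weight matrix $D_\alpha$. For $r\in E^\perp$ with columns $r_j$, put
\[
\Gamma_\alpha=\sum_{j\in\alpha}D_\alpha r_jv_j^\top ,
\]
where $v_j$ is the $j$th column of $V$. Let $V_\alpha$ be the block of $V$ belonging to class $\alpha$. As $r$ varies, the $\Gamma_\alpha$ range independently over subspaces of dimension $(p_\alpha-d)\rank V_\alpha$ of the $k$-dimensional space $\{\Gamma:U^\top\Gamma=0\}$.

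The vector $-J_\Kau^\top r$ consists of the last $p-d$ rows of $\sum_\alpha\Gamma_\alpha$. So a point is regular exactly when these subspaces span, and $r$ is normal exactly when $\sum_\alpha\Gamma_\alpha=0$. This proves $\kappa(W)\ge k$. If $\kappa(W)=k$, every triple has all $\Gamma_\alpha=0$. If $\kappa(W)>k$, a generic point has a triple with some $\Gamma_\alpha\ne0$.

The map $\Phi$ is affine. Differentiating $P^\perp\Phi=0$ twice along a line gives $r^\top P''\Phi c=-2r^\top\Phi'\Phi^\dagger\Phi'c$. In a direction $\Xi$ of $U$, the quadratic form of $S$ is therefore
\begin{equation}\label{eq:S}
S(\Xi)=-2\sum_\alpha\tr(\Gamma_\alpha^\top\Xi L_\alpha\Xi),\qquad L_\alpha=(U^\top D_\alpha^2U)^{-1}U^\top D_\alpha^2 .
\end{equation}
Thus $\kappa(W)=k$ implies $S\equiv0$.

Conversely, let $S\equiv0$ and fix a triple. The right side of \eqref{eq:S} is unchanged when $\Xi$ is replaced by $\Xi+UG$, so it vanishes for all $\Xi\in\R^{p\times d}$. Let $\Theta$ be a positive diagonal matrix with top block $\Theta_0$. Replace $U$, $V$ and $r_j$ by $\Theta U\Theta_0^{-1}$, $\Theta_0V$ and $\Theta^{-1}r_j$. This stays in $\Omega$ and gives another triple. Applying \eqref{eq:S} there in the direction $\Theta\Xi\Theta_0^{-1}$, and writing $\Theta^2=\diag(\tau)$, we get
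\begin{equation}\label{eq:tau}
\sum_\alpha\tr\bigl(\Gamma_\alpha^\top\Xi L_\alpha(\tau)\Xi\bigr)=0\qquad\text{for all }\tau>0 .
\end{equation}
Here $L_\alpha(\tau)$ is $L_\alpha$ with $D_\alpha^2\diag(\tau)$ in place of $D_\alpha^2$. By the Cauchy--Binet formula, the term of class $\alpha$ is a homogeneous polynomial of degree $d$ divided by
\[
\delta_\alpha(\tau)=\sum_{I\subset I_\alpha,\ |I|=d}(\det U_I)^2\prod_{i\in I}(D_\alpha)_{ii}^2\,\tau_i .
\]

Every $d$-subset of $I_\alpha$ occurs in this sum, and $p_\alpha>d$. Two facts follow.
\begin{itemize}
\item The polynomial $\delta_\alpha$ is irreducible. Two nonconstant factors would be homogeneous in disjoint sets of variables, so all monomials would have equally many variables in the first set. Exchanging one index contradicts this.
\item Different classes have nonproportional $\delta_\alpha$. Proportionality forces equal row sets, and exchanging one index then shows that the weights are proportional.
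\end{itemize}
Clearing denominators in \eqref{eq:tau} now shows that each $\delta_\alpha$ divides its own numerator. So each term is constant in $\tau$.

Let $\tau$ tend to the indicator vector of a $d$-subset $I\subset I_\alpha$. Then $L_\alpha(\tau)$ tends to the matrix with $U_I^{-1}$ in the columns $I$ and zeros elsewhere. Two different subsets give a difference $\Lambda\ne0$ with $\tr(\Gamma_\alpha^\top\Xi\Lambda\Xi)=0$ for all $\Xi$. For $\Xi=\xi\eta^\top$ this reads $(\xi^\top\Gamma_\alpha\eta)(\eta^\top\Lambda\xi)=0$. The second polynomial is nonzero, so $\Gamma_\alpha=0$. This holds at every triple, and hence $\kappa(W)=k$.

Finally, the fitted vectors span $\R^m$, so the model is flat exactly when $m-n=k$. Since $m-n=\sum_\alpha q_\alpha(p_\alpha-d)$, the last assertion follows.
\end{proof}

\begin{remark}
The product over $\alpha$ of the sets of $p_\alpha\times q_\alpha$ matrices of rank at most $d$ has dimension $n+\kappa(W)$. So $\kappa(W)=k$ says that the weighted blocks can be fitted independently near a regular point, each as a fully observed, unweighted problem. Let $p\ge d+2$ and $q\ge d+1$. With unit weights the model is squaring. Removing one entry raises $\kappa(W)$ by $p-d-1$ and makes it ordinary.
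\end{remark}

\subsection{The effect of one missing entry}
Take $d=1$, $0<t<1$ and
\[
Y=\begin{pmatrix}1+t&1-t\\ 1-t&1+t\\ 1&1\end{pmatrix},\qquad U=\begin{pmatrix}1\\1\\1\end{pmatrix},\qquad V=\begin{pmatrix}1&1\end{pmatrix}.
\]
This point is stationary whether or not $Y_{32}$ is observed. Use the directions $(1,-1,0)^\top/\sqrt2$ and $(1,1,-2)^\top/\sqrt6$, modulo $U$. With all entries observed, $H=2I$, $\Delta=\diag(4t^2/3,0)$ and $S=0$. With $Y_{32}$ missing,
\[
H=\diag(2,1),\qquad\Delta=\diag(5t^2/3,0),\qquad S=\frac t{\sqrt3}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Table~\ref{tab} lists the resulting factors. The deleted entry has zero residual. Nevertheless, at $t=0.01$ its deletion raises Kaufman's factor from $6.7\times10^{-5}$ to $4.1\times10^{-3}$.

\begin{table}[ht]
\centering
\caption{Exact convergence factors for the $3\times2$ example.}\label{tab}
\renewcommand{\arraystretch}{2.1}
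\begin{tabular}{lccc}
\toprule
 & Joint & Kaufman & Golub \& Pereyra\\
\midrule
All entries observed & $\sqrt{2/3}\;t$ & $\dfrac{2t^2}{3}$ & $\dfrac{4t^2}{3+2t^2}$\\
$Y_{32}$ missing & $t$ & $\dfrac{5t^2+t\sqrt{24+25t^2}}{12}$ & $\dfrac{5t^2+t\sqrt{6+30t^2}}{6+5t^2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Registration of two signals}
Squaring also occurs outside matrix decomposition. Let $A(a)$ range linearly over a small ball in a $k$-dimensional Lie algebra of skew-symmetric $n\times n$ matrices whose generic orbits have dimension $k$. The model $\Phi(a)c=(c,e^{A(a)}c)$ describes two views of an unknown signal, related for instance by a rotation or a time delay.

Here $E(a)=\exp\bigl(\frac12\diag(-A(a),A(a))\bigr)E(0)$, and the matrices $\diag(-A,A)$ form a Lie triple system of dimension $k$ in $\fp(0)$. By Theorems~\ref{thm:three} and~\ref{thm:sym}, $\rho_\Kau=\rho_\J^2$ at every triple, whatever the size of the residual.

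\section{Conclusions}\label{sec:6}
For analytic, full-rank, generically identifiable models that are not flat, the linear term in the error bounds for the VP algorithm cannot be removed. For small residuals, the worst-case factor is at least an absolute constant times the squared relative residual. Among fully identifiable models, rank-one matrix approximation attains the best constant. Under (C1) or (C2), quadratic dependence on the residual occurs only for symmetric models. In identifiable low-rank decomposition, it occurs only when the weights split the problem into independent blocks.

Two questions remain open. We do not know whether Theorem~\ref{thm:sym} holds without (C1) and (C2). We also do not know whether the constant $1/3$ in Theorem~\ref{thm:lower}(a) can be raised to $1$ for all squaring models that are not fully identifiable.

\end{document}
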